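\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}

\title{A Short Proof of DoS Resiliency Conditions for Linear
Networked Control Systems with Small Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter gives a short, self-contained proof of the conditions of Merco,
Ferrante, and Pisu for resiliency to Denial-of-Service (DoS) attacks. The
setting is a linear control loop with periodic sampling, a bounded number of
successive packet dropouts, delays of at most one sampling period, and locally
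bounded disturbances. The conditions guarantee exponential input-to-state
stability and an $\mathcal{L}_2$-gain bound. After a completion of squares, the
inequalities that control the jumps of the Lyapunov function also control its
flow whenever no packet is in transit. Hence, only two of the four original flow
inequalities are used, and a range of timer values left untreated in the
original proof is covered. An equivalent reduced test and a scalar example are
included.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} a feedback loop is closed over a communication network,
measurements arrive late, at isolated times, or not at all. The theory of
Networked Control Systems (NCSs) asks how much of this a given controller can
withstand; see, e.g., \cite{hespanha}. Denial-of-Service (DoS) attacks call for a
worst-case answer, since the lost packets are then chosen by an adversary.

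Several deterministic answers are available. De Persis and Tesi \cite{depersis}
obtain stability under bounds on the frequency and duration of the attacks, and
Dolk et al.\ \cite{dolk} treat event-triggered output feedback. For delays
shorter than the transmission interval, Heemels et al.\ \cite{heemels} use a
hybrid model in which a logic variable records whether a packet is in transit.
Merco, Ferrante, and Pisu \cite{merco} combine a model of this kind with the
exponentially weighted Lyapunov functions of Ferrante et al.\ \cite{ferrante}.
They state that two matrix inequalities for the jumps and four for the flow imply
exponential input-to-state stability and an $\mathcal{L}_2$-gain bound. Their
proof treats the two values of the logic variable separately, with a pair of flow
inequalities and an interpolation argument for each.

In this letter, we prove Theorems~1 and~2 of \cite{merco} by a shorter route.
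Our contribution is the observation that the mode with no packet in transit needs
no flow inequalities of its own: by the jump conditions, it is dominated by the
instant at which a packet is sent. This removes two hypotheses and one of the two
interpolations. It also closes a gap in \cite{merco}, described in
Remark~\ref{rem:compare}. We have not found this comparison in the literature.

The other ingredients are known. The model and the Lyapunov function are those of
\cite{merco}. Completing squares in the sampling error is customary
\cite{carnevale,heemels}, and the resulting quadratic form is related to the gain
and passivity bounds of Fujioka \cite{fujioka}. The passage from the Lyapunov
function to stability is the classical dissipation argument \cite{willems}, with
jumps counted as in \cite{ferrante}. We carry it out in full, so no result of
these works is invoked.

Section~II sets up the model and Section~III contains the proofs. Section~IV
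derives the reduced test, Section~V applies it to an example, and Section~VI
concludes.

\subsubsection*{\textbf{Notation}}
We write $|\cdot|$ for the Euclidean norm, $|x|_\A$ for the distance from $x$ to
a set $\A$, and $(a,b)$ for stacked vectors. Also,
$|a|_P^2\coloneqq a^\top Pa$ and $\He(P)\coloneqq P+P^\top$. Symmetric matrices
are compared in the semidefinite order, and $\bullet$ marks a block determined by
symmetry. Class $\mathcal{K}$ consists of the continuous, strictly increasing
functions on $[0,\infty)$ that vanish at zero.

\section{Problem Statement}
\subsection{Description}
The plant and the controller are
\begin{align*}
\dot x_p&=A_px_p+B_pu+W\omega, & y&=C_px_p,\\
\dot x_c&=A_cx_c+B_c\hat y, & u&=C_cx_c+D_c\hat y,
\end{align*}
where $\omega$ is a disturbance and $\hat y$ holds the latest measurement
received. The output $y$ is sent every $T_s>0$ units of time. An attacker may
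destroy up to $\Delta\in\{0,1,\dots\}$ packets in a row, and each surviving
packet is delayed by at most $T_{mad}\in[0,T_s]$. Throughout,
\[
T\coloneqq(\Delta+1)T_s,\qquad \tilde x\coloneqq(x_p,x_c),\qquad
y_o\coloneqq C_o\tilde x,
\]
where $y_o$ is the performance output.

\subsection{Problem Statement}
\begin{problem}
Given $\Delta$, $T_{mad}$, and $\gamma>0$, certify that the loop is exponentially
stable for $\omega\equiv0$, has bounded state for bounded $\omega$, and has
$\mathcal{L}_2$-gain at most $\gamma$ from $\omega$ to $y_o$.
\end{problem}

\subsection{Hybrid Modeling}
We use the model of \cite{merco}, with state
$x=(\tilde x,\eta,\sigma,\tau,l)$. Here $\eta=\hat y-y$, and $\sigma=s_y-y$,
where $s_y$ is the latest sample that escapes jamming. The timer $\tau$ is the
age of that sample. The logic variable $l$ equals $1$ while the sample is in
transit and $0$ afterwards.

The hybrid system $\mathcal{H}_y$ flows according to
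\begin{equation}\label{eq:flow}
\dot x=f(x,\omega)\coloneqq
(A_{xx}\tilde x+A_{x\eta}\eta+A_{x\omega}\omega,\;v,\;v,\;1,\;0),
\end{equation}
where $v\coloneqq A_{\eta x}\tilde x+A_{\eta\eta}\eta+A_{\eta\omega}\omega$ and
\begin{gather*}
A_{xx}=\begin{bmatrix}A_p+B_pD_cC_p&B_pC_c\\B_cC_p&A_c\end{bmatrix},\\
A_{x\eta}=\begin{bmatrix}B_pD_c\\B_c\end{bmatrix},\qquad
A_{x\omega}=\begin{bmatrix}W\\0\end{bmatrix},\\
[A_{\eta x}\;A_{\eta\eta}\;A_{\eta\omega}]
=-[C_p\;0]\,[A_{xx}\;A_{x\eta}\;A_{x\omega}].
\end{gather*}
Its flow set is
\[
C=\{x: l=0,\ \tau\in[0,T]\}\cup\{x: l=1,\ \tau\in[0,T_{mad}]\}.
\]
Its jump set $D$ and jump map $g$ describe two events:
\begin{itemize}
\item \emph{sampling}: for $l=0$ and $\tau\in\{T_s,2T_s,\dots,T\}$,
$g(x)=(\tilde x,\eta,0,0,1)$;
\item \emph{update}: for $l=1$ and $\tau\in[0,T_{mad}]$,
$g(x)=(\tilde x,\sigma,\sigma,\tau,0)$.
\end{itemize}
Thus $C$ is closed and contains both $D$ and $g(D)$.

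Solution pairs $(\phi,\omega)$ are defined on hybrid time domains as in
\cite{goebel,cai}. A pair is maximal if it has no extension, and complete if its
domain is unbounded. Disturbances are measurable and locally bounded, by which we
mean essentially bounded on bounded subsets of their domain. This convention
matters only for completeness, which an input that blows up in finite time could
destroy. Integrals along a solution are taken in ordinary time.

Jumps alternate between samplings and updates. A sampling resets $\tau$, an
update preserves it, and the next sampling requires $\tau\ge T_s$. So $[0,t]$
contains at most $t/T_s+1$ samplings and at most $t/T_s+2$ updates, whence
\begin{equation}\label{eq:count}
j\le 2t/T_s+3\qquad\forall(t,j)\in\dom\phi.
\end{equation}

Maximal pairs are complete. Indeed, by \eqref{eq:count}, a bounded domain has a
last interval. Since \eqref{eq:flow} is affine, $\phi$ has a limit in $C$ at the
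end of that interval. There, either $\tau$ is below its upper limit and the
solution can flow further, or the state is in $D$ and can jump.

\section{Main Results}
The set to be stabilized is
\[
\A\coloneqq\{0\}\times\{0\}\times\{0\}\times[0,T]\times\{0,1\},
\]
so that $|x|_\A=|(\tilde x,\eta,\sigma)|$ on $C$. The next definition and
assumption are those of \cite{merco}.

\begin{definition}
The system $\mathcal{H}_y$ is \emph{exponentially input-to-state stable} (eISS)
with respect to $\A$ if its maximal solution pairs are complete and, for some
$\kappa,\lambda>0$ and $p\in\mathcal{K}$, those with
$\|\omega\|_\infty<\infty$ obey
\begin{equation}\label{eq:eiss}
|\phi(t,j)|_\A\le
\max\{\kappa e^{-\lambda(t+j)}|\phi(0,0)|_\A,\;p(\|\omega\|_\infty)\}
\end{equation}
on $\dom\phi$.
\end{definition}

\begin{assumption}\label{ass}
For the given $\gamma>0$, there are continuously differentiable functions
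$V_1,V_2,V_3$ and positive constants $\alpha_i,\beta_i,\theta_i$ $(i=1,2)$ and
$\lambda_t$ with the following properties. For $x\in C$,
\begin{enumerate}
\item[(A1)] $\alpha_1|\tilde x|^2\le V_1(\tilde x)\le\alpha_2|\tilde x|^2$;
\item[(A2)] $\beta_1|\eta|^2\le V_2(\eta,\tau,l)\le\beta_2|\eta|^2$;
\item[(A3)] $\theta_1|\sigma|^2\le V_3(\sigma,\tau,l)\le\theta_2|\sigma|^2$.
\end{enumerate}
For all $\eta$ and $\sigma$,
\begin{enumerate}
\item[(A4)] $V_2(\eta,0,1)+V_3(0,0,1)\le V_2(\eta,\tau,0)+V_3(\sigma,\tau,0)$
if $\tau\in\{T_s,\dots,T\}$;
\item[(A5)] $V_2(\sigma,\tau,0)+V_3(\sigma,\tau,0)\le
V_2(\eta,\tau,1)+V_3(\sigma,\tau,1)$ if $\tau\in[0,T_{mad}]$.
\end{enumerate}
For $x\in C$ and all $\omega$, the sum $V\coloneqq V_1+V_2+V_3$ satisfies
\begin{enumerate}
\item[(A6)] $\Omega(x,\omega)\le-2\lambda_tV(x)$, where
\[
\Omega(x,\omega)\coloneqq
\langle\nabla V(x),f(x,\omega)\rangle+|y_o|^2-\gamma^2|\omega|^2.
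\]
\end{enumerate}
\end{assumption}

Items (A4) and (A5) say that $V$ does not increase at jumps. Items (A1)--(A3)
provide $\rho_1,\rho_2>0$ with
\begin{equation}\label{eq:sandwich}
\rho_1|x|_\A^2\le V(x)\le\rho_2|x|_\A^2\qquad\forall x\in C.
\end{equation}

\begin{theorem}[{\cite[Theorem 1]{merco}}]\label{th:1}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item[(i)] $\mathcal{H}_y$ is eISS with respect to $\A$;
\item[(ii)] for some $\alpha>0$, every solution pair satisfies
\[
\Big(\int_{\mathcal I}|y_o|^2\Big)^{1/2}\le\alpha|\phi(0,0)|_\A
+\gamma\Big(\int_{\mathcal I}|\omega|^2\Big)^{1/2},
\]
where $\mathcal I$ is the projection of $\dom\phi$ on ordinary time.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\mu\in[0,2\lambda_t]$, the quantity
\[
e^{\mu t}V(\phi(t,j))+\int_0^te^{\mu r}\big(|y_o|^2-\gamma^2|\omega|^2\big)\,dr
\]
does not increase at jumps. Along flows it is locally absolutely continuous, with
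derivative $e^{\mu t}(\Omega+\mu V)\le0$. It therefore never exceeds
$\rho_2|\phi(0,0)|_\A^2$.

With $\mu=0$, dropping $V\ge0$ and letting $t\to\sup\mathcal I$ gives (ii) with
$\alpha=\sqrt{\rho_2}$. With $\mu=2\lambda_t$, dropping $|y_o|^2$ gives
\[
\rho_1|\phi(t,j)|_\A^2\le\rho_2e^{-2\lambda_tt}|\phi(0,0)|_\A^2
+\frac{\gamma^2}{2\lambda_t}\|\omega\|_\infty^2.
\]
For $\lambda\coloneqq\lambda_tT_s/(T_s+2)$, inequality \eqref{eq:count} yields
$\lambda_tt\ge\lambda(t+j)-3\lambda$. Since $a+b\le2\max\{a,b\}$, we obtain
\eqref{eq:eiss} with $\kappa=e^{3\lambda}\sqrt{2\rho_2/\rho_1}$ and
$p(r)=\gamma r/\sqrt{\lambda_t\rho_1}$. Completeness was shown in Section~II.
\end{proof}

\subsection{Construction of the Lyapunov Function}
Take $\delta>0$ and symmetric positive definite matrices
$P_1,P_{2,0},P_{2,1},P_{3,0},P_{3,1}$. With
$P_{i,l}\coloneqq(1-l)P_{i,0}+lP_{i,1}$, define the weights
\[
Q(\tau,l)\coloneqq e^{-\delta\tau}P_{2,l},\qquad
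R(\tau,l)\coloneqq e^{-\delta\tau}P_{3,l},
\]
whose arguments we omit when possible. The choice made in \cite{merco} is
\begin{equation}\label{eq:V}
V_1=|\tilde x|_{P_1}^2,\qquad V_2=|\eta|_Q^2,\qquad V_3=|\sigma|_R^2.
\end{equation}
Differentiating along \eqref{eq:flow} gives
\begin{equation}\label{eq:Omega}
\Omega=q+2\eta^\top Qv-\delta|\eta|_Q^2+2\sigma^\top Rv-\delta|\sigma|_R^2,
\end{equation}
where
\[
q\coloneqq2\tilde x^\top P_1(A_{xx}\tilde x+A_{x\eta}\eta+A_{x\omega}\omega)
+|y_o|^2-\gamma^2|\omega|^2.
\]
As a quadratic form in $(\tilde x,\eta,\sigma,\omega)$, the right-hand side of
\eqref{eq:Omega} has the matrix $\M(\tau,l)$ displayed in \eqref{eq:M}.

\begin{figure*}[!t]
\begin{equation}\label{eq:M}
\M(\tau,l)=\begin{pmatrix}
\He(P_1A_{xx})+C_o^\top C_o & P_1A_{x\eta}+A_{\eta x}^\top Q
 & A_{\eta x}^\top R & P_1A_{x\omega}\\
\bullet & \He(QA_{\eta\eta})-\delta Q & A_{\eta\eta}^\top R & QA_{\eta\omega}\\
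\bullet & \bullet & -\delta R & RA_{\eta\omega}\\
\bullet & \bullet & \bullet & -\gamma^2I
\end{pmatrix}
\end{equation}
\end{figure*}

The next result contains \cite[Theorem 2]{merco}, which draws the same conclusion
under the additional hypotheses
\begin{equation}\label{eq:extra}
\M(T_{mad},0)<0,\qquad\M(T,0)<0.
\end{equation}

\begin{theorem}\label{th:2}
Suppose that $\delta>0$ and the positive definite matrices above satisfy
\begin{gather}
P_{2,1}\le e^{-\delta T}P_{2,0},\qquad P_{2,0}+P_{3,0}\le P_{3,1},
\label{eq:jump}\\
\M(0,1)<0,\qquad\M(T_{mad},1)<0.\label{eq:lmi}
\end{gather}
Then the functions \eqref{eq:V} satisfy Assumption~\ref{ass}. In particular,
(i) and (ii) of Theorem~\ref{th:1} hold.
\end{theorem}

\begin{proof}
Items (A1)--(A3) hold because $e^{-\delta T}\le e^{-\delta\tau}\le1$ on $C$. For
$\tau\in[0,T]$, condition \eqref{eq:jump} gives
\begin{equation}\label{eq:order}
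Q(\tau,0)\ge Q(0,1),\qquad(Q+R)(\tau,0)\le R(\tau,1).
\end{equation}
The first inequality implies (A4) and the second implies (A5).

For (A6), fix $(\tilde x,\eta,\omega)$, and hence $q$ and
$\zeta\coloneqq v/\delta$. Completing both squares in \eqref{eq:Omega},
\begin{equation}\label{eq:squares}
\Omega=\underbrace{q+\delta|\zeta|_{Q+R}^2-\delta|\eta-\zeta|_Q^2}_{G(\tau,l)}
-\delta|\sigma-\zeta|_R^2.
\end{equation}
Setting $\sigma=\zeta$ shows that $G(\tau,l)=z^\top\M(\tau,l)z$, where
$z\coloneqq(\tilde x,\eta,\zeta,\omega)$.

Now $G$ is nondecreasing in $Q+R$ and, for fixed $Q+R$, nonincreasing in $Q$.
Since $R(\tau,1)\le(Q+R)(0,1)$, it follows from \eqref{eq:order} that
\begin{equation}\label{eq:key}
G(\tau,0)\le G(0,1)\qquad\forall\tau\in[0,T].
\end{equation}
Also, $G(\tau,1)$ is affine in $e^{-\delta\tau}$, hence monotone in $\tau$. Thus
$G(\tau,l)\le\max\{G(0,1),G(T_{mad},1)\}$ on all of $C$.

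Choose $\varepsilon>0$ such that both matrices in \eqref{eq:lmi} are at most
$-\varepsilon I$, and $\delta R\ge\varepsilon I$ on $C$. Then, on $C$,
\begin{equation}\label{eq:final}
\Omega\le-\varepsilon\big(|z|^2+|\sigma-\zeta|^2\big)
\le-\tfrac{\varepsilon}{2}|x|_\A^2,
\end{equation}
because $|\zeta|^2+|\sigma-\zeta|^2\ge|\sigma|^2/2$. By \eqref{eq:sandwich},
(A6) holds with $\lambda_t=\varepsilon/(4\rho_2)$.
\end{proof}

\begin{remark}\label{rem:compare}
For $l=0$, the proof in \cite{merco} interpolates between the two matrices in
\eqref{eq:extra}, which covers only $\tau\in[T_{mad},T]$. However, (A6) is also
required for $l=0$ and $\tau\in[0,T_{mad})$, and solutions visit this set whenever
a packet arrives before its deadline. The comparison \eqref{eq:key} handles all
of $[0,T]$ at once, without using \eqref{eq:extra}.
\end{remark}

\begin{remark}
The jump count \eqref{eq:count} and the constants $\kappa,\lambda,\alpha$ differ
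from those printed in \cite{merco}. There can be two jumps per period, the decay
in \eqref{eq:eiss} is measured in $t+j$, and (ii) is obtained by taking a square
root. The statement of Theorem~\ref{th:1} is unaffected.
\end{remark}

\section{A Reduced LMI Test for Trade-off Curves}
The trade-off curves between $\Delta$ and $T_{mad}$ in \cite{merco} are computed
by repeatedly solving the linear matrix inequalities (LMIs) \eqref{eq:extra},
\eqref{eq:jump}, and \eqref{eq:lmi}. These are six inequalities in five unknown
matrices. Three inequalities in three unknowns give the same curves.

\begin{corollary}\label{cor}
Fix $\gamma,\delta>0$, $\Delta$, and $T_{mad}\in[0,T_s]$. Conditions
\eqref{eq:extra}--\eqref{eq:lmi} have a positive definite solution if and only if
some $P_1,P_{2,1},P_{3,1}>0$ satisfy \eqref{eq:lmi} and
\begin{equation}\label{eq:reduced}
e^{\delta T}P_{2,1}<P_{3,1}.
\end{equation}
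\end{corollary}

\begin{proof}
Condition \eqref{eq:jump} and $P_{3,0}>0$ imply \eqref{eq:reduced}. Conversely,
$P_{2,0}\coloneqq e^{\delta T}P_{2,1}$ and $P_{3,0}\coloneqq P_{3,1}-P_{2,0}$ are
positive definite and satisfy \eqref{eq:jump}. The first inequality in
\eqref{eq:final} then shows that $\M(\tau,l)<0$ on $C$, which includes
\eqref{eq:extra}.
\end{proof}

\section{Numerical Example}
The reduced test can be checked by hand for $\dot x_p=u+\omega$, $y=y_o=x_p$,
with the static feedback $u=-\hat y$. Let $T_s=T_{mad}=0.02$, $\Delta=4$, and
$\gamma=2$. Select $\delta=10$, $P_1=2$, $P_{2,1}=1$, and $P_{3,1}=3$. Then
\eqref{eq:reduced} reads $e<3$. With $s\coloneqq e^{-\delta\tau}$, the form
$-G(\tau,1)$ in $(x_p,\eta,\omega)$ has the matrix
\[
\begin{pmatrix}
3-0.3s&2-1.3s&0.3s-2\\
\bullet&7.7s&1.3s\\
\bullet&\bullet&4-0.3s
\end{pmatrix}.
\]
For $s\in[e^{-0.2},1]\subset[0.8,1]$, this matrix has a positive diagonal and is
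strictly diagonally dominant, so it is positive definite. By \eqref{eq:squares},
\eqref{eq:lmi} holds. The loop therefore tolerates four successive dropouts and
delays of a full period, with $\mathcal{L}_2$-gain at most $2$.

\section{Conclusion}
We gave a short proof of the DoS resiliency conditions of \cite{merco} for linear
NCSs with bounded dropouts and delays of at most one sampling period. A
completion of squares shows that flow inequalities are needed only while a packet
is in transit. We have not examined whether a similar comparison applies to
attacks constrained by their average frequency and duration.

\begin{thebibliography}{11}

\bibitem{hespanha}
J.~P. Hespanha, P.~Naghshtabrizi, and Y.~Xu, ``A survey of recent results in
networked control systems,'' \emph{Proc. IEEE}, vol.~95, no.~1, pp.~138--162,
2007.

\bibitem{depersis}
C.~De~Persis and P.~Tesi, ``Input-to-state stabilizing control under
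denial-of-service,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~11,
pp.~2930--2944, 2015.

\bibitem{dolk}
V.~S. Dolk, P.~Tesi, C.~De~Persis, and W.~P. M.~H. Heemels, ``Event-triggered
control systems under denial-of-service attacks,'' \emph{IEEE Trans. Control
Netw. Syst.}, vol.~4, no.~1, pp.~93--105, 2017.

\bibitem{heemels}
W.~P. M.~H. Heemels, A.~R. Teel, N.~van~de Wouw, and D.~Ne\v{s}i\'c, ``Networked
control systems with communication constraints: Tradeoffs between transmission
intervals, delays and performance,'' \emph{IEEE Trans. Autom. Control}, vol.~55,
no.~8, pp.~1781--1796, 2010.

\bibitem{merco}
R.~Merco, F.~Ferrante, and P.~Pisu, ``On DoS resiliency analysis of networked
control systems: Trade-off between jamming actions and network delays,''
\emph{IEEE Control Syst. Lett.}, 2019, doi:10.1109/LCSYS.2019.2911882.
Archival version: arXiv:2210.13110.

\bibitem{ferrante}
F.~Ferrante, F.~Gouaisbaut, R.~G. Sanfelice, and S.~Tarbouriech,
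``$\mathcal{L}_2$ state estimation with guaranteed convergence speed in the
presence of sporadic measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~64,
no.~8, pp.~3362--3369, 2019. Extended version: arXiv:1811.01465.

\bibitem{carnevale}
D.~Carnevale, A.~R. Teel, and D.~Ne\v{s}i\'c, ``A Lyapunov proof of an improved
maximum allowable transfer interval for networked control systems,'' \emph{IEEE
Trans. Autom. Control}, vol.~52, no.~5, pp.~892--897, 2007.

\bibitem{fujioka}
H.~Fujioka, ``Stability analysis of systems with aperiodic sample-and-hold
devices,'' \emph{Automatica}, vol.~45, no.~3, pp.~771--775, 2009.

\bibitem{willems}
J.~C. Willems, ``Dissipative dynamical systems, part I: General theory,''
\emph{Arch. Ration. Mech. Anal.}, vol.~45, pp.~321--351, 1972.

\bibitem{goebel}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems:
Modeling, Stability, and Robustness}. Princeton University Press, 2012.

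\bibitem{cai}
C.~Cai and A.~R. Teel, ``Characterizations of input-to-state stability for hybrid
systems,'' \emph{Syst. Control Lett.}, vol.~58, no.~1, pp.~47--53, 2009.

\end{thebibliography}
\end{document}
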